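# Short convergence proofs for a gradient projection method under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Wang proposed a gradient projection method for problems with nonlinear equality and inequality constraints, and stated that it converges globally and superlinearly. We show that both statements need corrections, and give short, self-contained proofs of the corrected statements. We assume twice continuously differentiable data, linearly independent active gradients, bounded iterates, bounded and uniformly positive definite scaling matrices, and a stable choice of rows in the linear systems. If the multiplier function is positive on the active inequalities at non-KKT points, every accumulation point is a KKT point. If some accumulation point is a KKT point satisfying second-order sufficiency and strict complementarity, and the inverse scaling matrices satisfy a projected Dennis–Moré condition, the whole sequence converges to it superlinearly. Counterexamples show that none of the corrections can be omitted.

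**Key words.** Constrained optimization, Gradient projection, Maratos effect, Global convergence, Superlinear convergence

## 1. Introduction

Consider the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\ j\in L_1,\qquad g_j(x)=0,\ j\in L_2, \tag{1.1}$$

where $x\in\mathbb R^n$ and $L_1,L_2$ are disjoint finite sets. Among the feasible direction methods [1] for such problems, those descending from Rosen's gradient projection [2] compute their directions by explicit formulas. Superlinearly convergent variable metric versions were studied in [3]–[5]. Luo and Wang [6] combined one projection per iteration with corrections obtained from linear systems. Their main result has two parts: accumulation points are KKT points [6, Theorem 3.4], and the rate is superlinear under second-order assumptions [6, Theorem 4.5].

Neither part is true exactly as printed. We make three corrections.

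1. The square submatrices used in the linear systems must have bounded inverses (H 3.2). This is used tacitly in [6], and partial pivoting ensures it.
2. For global convergence, the multiplier function must not vanish on an active inequality at a non-KKT point (H 3.3). Adding a KKT residual to any multiplier function ensures this.
3. The quasi-Newton condition must be imposed on $H_k^{-1}$ instead of $H_k$ (H 4.2).

Apart from these corrections and the misprints listed in Remark 2.1, we prove both parts for the same algorithm, with no further assumptions and the same conclusions.

The analysis in [6] takes five of its steps from [4] and [7]–[9]. It establishes global convergence, then convergence of the whole sequence, then acceptance of the unit step, and finally the rate. The recent analysis of a related method in [10] follows the same order.

We estimate the rate first. Along any subsequence tending to the solution, the trial point is superlinearly close to the solution. The merit function at the trial point is then optimal up to a negligible error, so the point is accepted. The resulting contraction captures the whole sequence. Thus one lemma replaces the local theory, and it does not depend on the global theorem. For the global theorem, we write the directional derivative as a continuous KKT residual and treat both kinds of iteration together. The proofs use only linear algebra, Taylor's formula and compactness.

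Several ingredients are classical. The treatment of equalities is due to Mayne and Polak [11], in the form used in [7]. The global proof is a version of the usual argument for feasible direction methods. The linear algebra behind the rate is that of Boggs, Tolle and Wang [12]; see also [9]. The principle that a superlinear step passes the descent test appears in Dennis and Moré [13], Bonnans [14] and Facchinei [15]. The second-order correction goes back to [16] and [17]. Our contribution is the arrangement of these ideas into a short complete proof, together with the corrections and counterexamples.

Section 2 states the algorithm. Sections 3 and 4 prove the two theorems. Section 5 gives the counterexamples, on which the proofs do not depend, and Section 6 concludes.

## 2. Description of Algorithm

Put $L=L_1\cup L_2$. For $c>0$, the method works with the auxiliary problem

$$\min\ F_c(x)=f(x)-c\sum_{j\in L_2}g_j(x)\quad\text{over}\quad X^+=\{x: g_j(x)\le0,\ j\in L\}. \tag{2.1}$$

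Let $L(x)=L_2\cup\{j\in L_1:g_j(x)=0\}$. For $J\subseteq L$, let $g_J=(g_j)_{j\in J}$, and let $A_J(x)$ have the columns $\nabla g_j(x)$, $j\in J$. We write $e$ for a vector of ones. An empty determinant equals $1$. The following assumptions are in force throughout.

**H 2.1.** *The set $X^+$ is nonempty.*

**H 2.2.** *The functions $f$ and $g_j$, $j\in L$, are of class $C^2$.*

**H 2.3.** *For each $x\in X^+$, the columns of $A_{L(x)}(x)$ are linearly independent.*

Let $A=A_L(x)$, and let $D$ be diagonal with entries $g_j(x)^2$ for $j\in L_1$ and $0$ for $j\in L_2$. Define

$$\pi(x)=-(A^TA+D)^{-1}A^T\nabla f(x).$$

**Lemma 2.1.** *1) The function $\pi$ is well defined and continuous on $X^+$.*

*2) Let $x\in X^+$ and $c>|\pi_j(x)|$ for all $j\in L_2$. Let $u_j=\lambda_j$ on $L_1$ and $u_j=\lambda_j+c$ on $L_2$. Then $(x,\lambda)$ is a KKT pair of (1.1) if and only if $(x,u)$ is a KKT pair of (2.1). In that case $u_j>0$ on $L_2$.*

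*Proof.* 1) If $v^T(A^TA+D)v=0$, then $Av=0$ and $v$ vanishes outside $L(x)$. Hence $v=0$ by H 2.3.

2) The two KKT systems share the equation $\nabla f(x)+A\lambda=0$ and the conditions for $j\in L_1$. These give $D\lambda=0$, hence $\lambda=\pi(x)$, hence $u_j>0$ on $L_2$. The remaining conditions of either system then say just that $g_j(x)=0$ on $L_2$. ∎

**Definition 2.1.** A *multiplier function* is a continuous map $\mu\ge0$ on $X^+$ whose value at each KKT point of (2.1) is the multiplier of that point. It may depend on $c$, in which case the current value of $c$ is used.

For $\delta>0$, put $J(x,\delta)=L_2\cup\{j\in L_1:g_j(x)\ge-\delta\mu_j(x)\}$.

**Algorithm** (Luo and Wang [6]). Choose $x^0\in X^+$, a symmetric positive definite matrix $H_0$, and parameters $\varepsilon_0,\theta,\upsilon\in(0,1)$, $\alpha\in(0,\frac12)$, $\xi\in(2,3)$ and $\gamma,\epsilon,c_{-1}>0$. Set $k=0$.

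**Step 1.** Let $\hat c_k=\gamma+\max_{j\in L_2}|\pi_j(x^k)|$, with an empty maximum equal to $0$. Set $c_k=c_{k-1}$ if $c_{k-1}\ge\hat c_k$, and $c_k=\max\{\hat c_k,c_{k-1}+\epsilon\}$ otherwise. Write $F=F_{c_k}$.

**Step 2.** Let $\delta_k$ be the first $\delta\in\{\varepsilon_0,\varepsilon_0/2,\dots\}$ for which $J=J(x^k,\delta)$ satisfies $\det(A_J(x^k)^TA_J(x^k))\ge\delta$. Set $J_k=J(x^k,\delta_k)$ and $A_k=A_{J_k}(x^k)$.

**Step 3.** Compute

$$B_k=(A_k^TH_kA_k)^{-1}A_k^TH_k,\qquad P_k=H_k(I-A_kB_k),\qquad \chi^k=-B_k\nabla F(x^k),$$

$$\nu_j^k=\begin{cases}-g_j(x^k),&\chi_j^k>0,\\ \chi_j^k,&\chi_j^k\le0,\end{cases}\quad(j\in J_k),\qquad d^k=-P_k\nabla F(x^k)+B_k^T\nu^k.$$

Stop if $d^k=0$.

**Step 4.** Select $|J_k|$ rows of $A_k$ forming an invertible matrix $A_k^1$. Let $S_kw$ denote the solution of $A_k^Ts=w$ that vanishes outside the selected coordinates.

**Step 5.** Set $s_1^k=-S_k\big(\|d^k\|^\xi e+g_{J_k}(x^k+d^k)\big)$ and $y^k=x^k+d^k+s_1^k$.

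**Step 6.** If $y^k\in X^+$ and $F(y^k)\le F(x^k)+\alpha\nabla F(x^k)^Td^k$, set $x^{k+1}=y^k$ and go to Step 9.

**Step 7.** Set $s_2^k=-\|d^k\|S_ke$, $\Delta_k=-\nabla F(x^k)^Td^k$, and

$$\tau_k=\frac{(1-\theta)\Delta_k}{\max\{(1-\theta)\Delta_k,\ \Delta_k+\nabla F(x^k)^Ts_2^k\}},\qquad q^k=(1-\tau_k)d^k+\tau_ks_2^k. \tag{2.2}$$

**Step 8.** Let $t_k$ be the first $t\in\{1,\frac12,\frac14,\dots\}$ for which $(x,q)=(x^k,q^k)$ satisfies

$$F(x+tq)\le F(x)+\upsilon t\nabla F(x)^Tq,\qquad g_j(x+tq)\le0\quad(j\in L). \tag{2.3}$$

Set $x^{k+1}=x^k+t_kq^k$.

**Step 9.** Choose a symmetric positive definite $H_{k+1}$, increase $k$ by one, and return to Step 1.

**Remark 2.1.** We have resolved three misprints in [6].

- Step 9 returns to Step 1, as in Remark 1 there.
- Step 2 tests the Gram determinant, as in Lemma 3.2 there. It includes the columns indexed by $L_2$, since otherwise $B_k$ need not exist.
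- The lone $\nabla f$ in formula (2.9) there is read as $\nabla F$, as in Lemma 3.3 there. Our (2.2) combines the two cases of that formula.

In the analysis, $s_2^k,\Delta_k,\tau_k,q^k$ denote the quantities of Step 7 even when that step is skipped.

## 3. Global Convergence of Algorithm

The first assumption is that of [6]. The other two are corrections 1 and 2.

**H 3.1.** *The sequence $\{x^k\}$ is bounded, and $\kappa^{-1}I\preceq H_k\preceq\kappa I$ for some $\kappa>0$ and all $k$.*

**H 3.2.** *The norms $\|S_k\|=\|(A_k^1)^{-1}\|$ are bounded.*

**H 3.3.** *If $x\in X^+$ is not a KKT point of (2.1), then $\mu_j(x)>0$ for each $j\in L_1$ with $g_j(x)=0$.*

**Lemma 3.1.** *Step 2 always terminates. If the sequence is infinite and H 3.1 holds, then:*

*1) $c_k$ is eventually a constant $c$, and $c>|\pi_j(\bar x)|$ for every $j\in L_2$ and every accumulation point $\bar x$;*

*2) $\inf_k\delta_k>0$, and $B_k,P_k,\chi^k,d^k$ are bounded.*

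*Proof.* Fix $c$ and $\bar x\in X^+$. By H 2.3, some $\delta=2^{-i}\varepsilon_0$ satisfies

$$g_j(\bar x)<-\delta\mu_j(\bar x)\quad(j\notin L(\bar x)),\qquad \det(A_J(\bar x)^TA_J(\bar x))>\delta\quad(J\subseteq L(\bar x)).$$

These inequalities persist at points $x\in X^+$ near $\bar x$. At such points $J(x,\delta)\subseteq L(\bar x)$, so Step 2 ends at $\delta$ or earlier.

Under H 3.1 the iterates lie in a compact subset of $X^+$, so $\hat c_k$ is bounded. A change of the penalty occurs only when $c_{k-1}<\hat c_k$, and adds at least $\epsilon$. Hence there are finitely many changes, and 1) follows from $c_k\ge\hat c_k$.

Covering the compact set by finitely many of the above neighborhoods gives $\inf\delta_k>0$. Since $A_k$ is bounded and $\det(A_k^TA_k)\ge\delta_k$, the matrices $(A_k^TA_k)^{-1}$ are bounded. The rest of 2) follows from H 3.1. ∎

**Remark 3.1.** Both new assumptions can be enforced by the user.

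For H 3.2, select the rows by Gaussian elimination with partial pivoting. Up to a row permutation, $A_k=MU$, where $M$ is unit lower trapezoidal with $|M_{ij}|\le1$ and $\det U=\det A_k^1$. Hadamard's inequality gives $\delta_k\le\det(A_k^TA_k)\le n^n(\det A_k^1)^2$. Under H 3.1, Lemma 3.1 and Cramer's rule then give H 3.2.

For H 3.3, take any multiplier function and add $\|\nabla F_c+A_L\mu\|+\sum_j\mu_j|g_j|$ to each component. This continuous quantity vanishes exactly at the KKT points of (2.1).

For $J\subseteq L$, $x\in X^+$ and $H\succ0$, define

$$R_J(x,H,\chi)=r^THr+\sum_{j\in J}\Big(\min\{\chi_j,0\}^2+\max\{\chi_j,0\}\,|g_j(x)|\Big),\qquad r=\nabla F(x)+A_J(x)\chi .$$

This function is continuous and nonnegative. If it vanishes, then $x$ is a KKT point of (2.1), with multiplier $\chi$ extended by zeros.

**Lemma 3.2.** *At every iteration,*

$$A_k^Td^k=\nu^k,\qquad H_k^{-1}d^k+\nabla F(x^k)\in\operatorname{range}A_k,\qquad \Delta_k=R_{J_k}(x^k,H_k,\chi^k). \tag{3.1}$$

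*If $d^k\ne0$, then $\Delta_k>0$, $\tau_k\in(0,1]$, and*

$$\nabla F(x^k)^Tq^k\le-\theta\Delta_k,\qquad \nabla g_j(x^k)^Tq^k\le|g_j(x^k)|-\tau_k\|d^k\|\quad(j\in J_k). \tag{3.2}$$

*Proof.* Omit the index $k$. With $r=\nabla F+A\chi$, Step 3 gives

$$BA=I,\qquad A^THr=0,\qquad d=-Hr+B^T\nu.$$

The first two claims of (3.1) follow. Moreover $\Delta=r^THr+\chi^T\nu$, which is the third claim by the definition of $\nu$.

If $\Delta=0$, then $r=0$ and every $\chi_j\nu_j=0$, so $\nu=0$ and $d=0$. Thus $d\ne0$ gives $\Delta>0$, and (2.2) gives $\tau\in(0,1]$ and

$$\nabla F^Tq=-\Delta+\tau(\Delta+\nabla F^Ts_2)\le-\theta\Delta.$$

Finally, $\nabla g_j^Tq=(1-\tau)\nu_j-\tau\|d\|$ and $\nu_j\le|g_j|$. ∎

Call $q$ *usable* at $x\in X^+$ if $\nabla F(x)^Tq<0$ and $\nabla g_j(x)^Tq<0$ whenever $g_j(x)=0$. By differentiability, a usable direction satisfies all of (2.3) strictly for all small $t>0$. Since $L(x^k)\subseteq J_k$, (3.2) shows that $q^k$ is usable at $x^k$. So Step 8 terminates, and the algorithm is well defined.

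**Theorem 3.3.** *Assume H 2.1–H 2.3 and H 3.1–H 3.3. If the algorithm stops, it stops at a KKT point of (1.1). Otherwise every accumulation point of $\{x^k\}$ is a KKT point of (1.1).*

*Proof.* By Lemma 2.1, Step 1 and Lemma 3.1, it suffices to prove the assertions for (2.1). If $d^k=0$, then $\Delta_k=0$, and (3.1) shows that $x^k$ is a KKT point.

Suppose the sequence is infinite. Eventually $F$ is fixed and $F(x^k)$ decreases. As it is bounded,

$$F(x^k)-F(x^{k+1})\to0. \tag{3.3}$$

Let $\bar x$ be an accumulation point that is not a KKT point. By Lemma 3.1, H 3.1 and H 3.2, there is a subsequence on which $x^k\to\bar x$, the set $J_k=J$ is constant, and $H_k,\chi^k,d^k,s_2^k$ converge. Denote limits by bars. By (3.1),

$$\Delta_k\to\bar\Delta=R_J(\bar x,\bar H,\bar\chi)>0.$$

Hence $\bar d\ne0$, and (2.2) gives $\tau_k\to\bar\tau>0$ and $q^k\to\bar q$.

Every $j$ with $g_j(\bar x)=0$ lies in $J$. This is clear for $j\in L_2$. For $j\in L_1$ it holds because $g_j(x^k)\to0$, while $\delta_k\mu_j(x^k)$ stays away from zero by Lemma 3.1 and H 3.3. Passing to the limit in (3.2), we find that $\bar q$ is usable at $\bar x$.

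Some $\bar t=2^{-i}$ therefore satisfies (2.3) strictly at $(\bar x,\bar q)$. By continuity, it satisfies (2.3) at $(x^k,q^k)$ for all large $k$ in the subsequence. Whether $x^{k+1}$ comes from Step 6 or from Step 8, it follows that

$$F(x^k)-F(x^{k+1})\ge\min\{\alpha,\upsilon\theta\bar t\}\,\Delta_k .$$

This contradicts (3.3). ∎

## 4. Superlinear Convergence of Algorithm

In this section the sequence is infinite, and H 3.1 and H 3.2 hold. We do not use H 3.3 or Theorem 3.3.

**H 4.1.** *Some accumulation point $x^*$ is a KKT point of (1.1), with multiplier $\lambda^*$, and $\lambda_j^*>0$ for $j\in L_1\cap L(x^*)$. With*

$$\ell=f+\sum_{j\in L}\lambda_j^*g_j,\qquad W=\nabla^2\ell(x^*),\qquad A_*=A_{L(x^*)}(x^*),$$

*we have $z^TWz>0$ whenever $z\ne0$ and $A_*^Tz=0$.*

**H 4.2.** *Let $\Pi_k$ be the orthogonal projector onto $\ker A_k^T$. Along every subsequence tending to $x^*$,*

$$\|\Pi_k(H_k^{-1}-W)d^k\|=o(\|d^k\|).$$

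In place of $W$, the condition in [6] uses the Hessian of the Lagrangian of (2.1) at $x^k$, with multiplier $\chi^k+(A_k^TH_kA_k)^{-1}g_{J_k}(x^k)$. Part (a) below, which does not use H 4.2, shows that this Hessian tends to $W$ along such subsequences. So the condition in [6], with $H_k^{-1}$ in place of $H_k$, implies H 4.2.

**Lemma 4.1.** *Under these assumptions, along any subsequence with $x^k\to x^*$, Step 6 eventually accepts $y^k$, and $\|y^k-x^*\|=o(\|x^k-x^*\|)$.*

*Proof.* We work on the subsequence, take $k$ large, and omit the index. Put $h=x-x^*$ and $J=L(x^*)$. By Lemmas 2.1 and 3.1 and H 4.1, $x^*$ is a KKT point of (2.1) whose multiplier is positive on $J$ and zero elsewhere. Let $u>0$ be its restriction to $J$. Then

$$\ell=F+u^Tg_J,\qquad \nabla\ell(x)=Wh+o(\|h\|).$$

*(a) The direction.* The vector $\mu(x^*)$ is this multiplier. For $j\in J\cap L_1$, therefore, $g_j(x)\to0$ while $\delta_k\mu_j(x)$ stays away from zero. For $j\notin J$, we have $\delta_k\mu_j(x)\to0$ and $g_j(x^*)<0$. Hence $J_k=J$.

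Since $BA=I$, we get $\chi=u-B\nabla\ell(x)\to u>0$. Thus $\nu=-g_J(x)$, and $PA=0$ gives

$$A^Td=-g_J(x),\qquad d=-P\nabla\ell(x)-B^Tg_J(x)=O(\|h\|). \tag{4.1}$$

In particular $h\ne0$, because the algorithm has not stopped.

*(b) The rate.* By (3.1), $\Pi(\nabla\ell(x)+H^{-1}d)=0$. With (4.1) and H 4.2, this yields

$$A^T(h+d)=A^Th-g_J(x)=o(\|h\|),$$

$$\Pi W(h+d)=\Pi(W-H^{-1})d+o(\|h\|)=o(\|h\|).$$

Any accumulation point $z$ of the bounded sequence $(h+d)/\|h\|$ therefore satisfies $A_*^Tz=0$ and $Wz\in\operatorname{range}A_*$. Then $z^TWz=0$, so $z=0$ by H 4.1. Thus

$$h+d=o(\|h\|). \tag{4.2}$$

By (4.1), $g_J(x+d)=O(\|d\|^2)$. So $s_1=O(\|d\|^2)$ by H 3.2, and $y-x^*=h+d+s_1=o(\|h\|)$.

*(c) Feasibility.* By Step 5,

$$g_J(y)=g_J(x+d)+A^Ts_1+O(\|d\|\,\|s_1\|)=-\|d\|^\xi e+O(\|d\|^3).$$

As $2<\xi<3$, this vector is negative and is $o(\|h\|^2)$. The other constraints are inactive at $x^*$, so $y\in X^+$.

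*(d) Descent.* Put $\sigma=-u^Tg_J(x)=\sum_{j\in J}u_j|g_j(x)|$. Substitute $F=\ell-u^Tg_J$ and expand $\ell$ at $x^*$. By (b), (c) and (4.1), up to errors $o(\|h\|^2)$,

$$F(y)=\ell(x^*),\qquad F(x)=\ell(x^*)+\tfrac12h^TWh+\sigma,\qquad \nabla F(x)^Td=-h^TWh-\sigma.$$

Consequently

$$F(x)+\alpha\nabla F(x)^Td-F(y)=(\tfrac12-\alpha)h^TWh+(1-\alpha)\sigma+o(\|h\|^2). \tag{4.3}$$

Suppose this is negative infinitely often. Pass to such indices with $h/\|h\|\to z$. Then (4.3) forces $\sigma=O(\|h\|^2)$. Since $u>0$, we get $g_J(x)=O(\|h\|^2)$, and hence $A_*^Tz=0$. Dividing (4.3) by $\|h\|^2$ and using $\sigma\ge0$ also gives $z^TWz\le0$. This contradicts H 4.1, so Step 6 accepts $y$. ∎

**Theorem 4.2.** *Assume H 2.1–H 2.3, H 3.1, H 3.2, H 4.1 and H 4.2, and suppose that the algorithm does not stop. Then $x^k\to x^*$, Step 6 succeeds for all large $k$, and*

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

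*Proof.* There are $\rho>0$ and $k_0$ such that

$$k\ge k_0,\quad \|x^k-x^*\|\le\rho\quad\Longrightarrow\quad\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|.$$

Otherwise the last inequality would fail along a subsequence tending to $x^*$, contrary to Lemma 4.1. Since $x^*$ is an accumulation point, some iterate with $k\ge k_0$ lies in this ball. By induction, $x^k\to x^*$. Now apply Lemma 4.1 to the whole sequence. ∎

## 5. Counterexamples

Each example satisfies all the printed hypotheses of the theorem of [6] that it refutes, and violates only the correction named in its heading among those required for our corresponding theorem. We take $L_2=\emptyset$, so that $F=f$, and

$$\varepsilon_0=\theta=\tfrac12,\qquad \upsilon=\tfrac34,\qquad \alpha=\tfrac14.$$

In each example the origin is the only KKT point. In the first three, $x=(a,b)$ and $H_k=I$.

**Example 5.1 (Theorem 3.3 fails without H 3.3).** Let

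$$f=a+b,\qquad g_1=-a,\qquad g_2=-b,\qquad \mu_1=\mu_2=\max\{1-a,0\}.$$

Suppose $x^k=(2+b,b)$ with $b=4^{-k}/3$. Then $J_k=\emptyset$, $d^k=-(1,1)$ and $s_1^k=s_2^k=0$. The trial point is infeasible, and $q^k=d^k/2$. Only feasibility restricts Step 8, so $t_k/2$ is the largest power of two not exceeding $b$, namely $3b/4$. Thus $x^{k+1}=(2+b/4,b/4)$.

From $x^0=(7/3,1/3)$, the iterates converge to the non-KKT point $(2,0)$. This is an instance of the classical jamming phenomenon; compare [18].

**Example 5.2 (Theorem 3.3 fails without H 3.2).** Let

$$f=b+a^2/2,\qquad g_1=a^2/2-b,\qquad \mu_1=1+2b^2,$$

and let Step 4 select the first row whenever it is nonzero. At $x=(a,1)$ with $0<a\le\frac12$, we have $J_k=\{1\}$, $\chi=(1-a^2)/(1+a^2)>0$ and

$$d=-\frac{(a+a^3/2,\ 1+3a^2/2)}{1+a^2}.$$

The second coordinate of $d$ is below $-1$, and $s_1$ changes only the first coordinate. So the trial point is infeasible.

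Next, $s_2=(-\|d\|/a,0)$. Since $\|\nabla f\|\le2$, we have $\nabla f^Ts_2=-\|d\|\le\theta\nabla f^Td$, so $q=s_2$. Writing $\omega=t\|d\|/a^2$, we obtain $x+tq=((1-\omega)a,1)$, and (2.3) holds exactly when $\omega\le\frac12$. As $t=1$ gives $\omega>1$, the accepted $\omega$ lies in $(\frac14,\frac12]$.

From $x^0=(\frac12,1)$, the iterates therefore converge to the non-KKT point $(0,1)$.

**Example 5.3 (Theorem 4.2 fails without H 3.2).** Let

$$f=b+a^2,\qquad g_1=-b-a^2/2,\qquad \mu_1=1,$$

with the same rule in Step 4. At the origin, $\lambda^*=1$ and $W=\operatorname{diag}(1,0)$, so the second-order conditions hold. Consider the feasible region

$$\Omega=\{0<|a|\le\rho,\ a^2\le b\le3a^2\},$$

with $\rho$ small. There $J_k=\{1\}$ and $\chi=(1+2a^2)/(1+a^2)>0$. Uniformly on $\Omega$ as $a\to0$,

$$d=\big(-a+O(a^3),\ a^2/2-b+O(a^4)\big),\qquad g_1(x+d)=-a^2/2+o(a^2).$$

Hence $s_1=(-a/2+o(a),0)$ and $y=(-a/2+o(a),\ a^2/2+o(a^2))\in\Omega$. Moreover,

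$$f(y)-f(x)-\alpha\nabla f^Td=-\tfrac34b+\tfrac18a^2+o(a^2)<0.$$

Step 6 therefore always succeeds from a start in $\Omega$, and $x^k\to0$ with $\|x^{k+1}\|/\|x^k\|\to\frac12$. Yet $(I-W)d=O(a^2)=o(\|d\|)$, so both the printed and the corrected form of H 4.2 hold.

**Example 5.4 (Theorem 4.2 fails with $H_k$ in place of $H_k^{-1}$).** Let $n=1$ and

$$f=x^2/4,\qquad g_1=x-2,\qquad \mu_1=x^2,\qquad H_k=\tfrac12,\qquad x^0=1.$$

Since $H_k=f''$, the quasi-Newton condition printed in [6] holds exactly. For $0<x\le1$ we have $J_k=\emptyset$ and $d=-x/4$. Step 6 succeeds because $-7x^2/64\le-x^2/32$. Thus $x^{k+1}=\frac34x^k$, and the convergence is only linear.

## 6. Conclusion

The two convergence theorems of [6] fail as printed and hold after three corrections: a stable choice of rows, a positivity condition on the multiplier function, and an inverse in the quasi-Newton condition. Global convergence then follows from one continuous KKT residual. Acceptance of the full step, convergence of the whole sequence and the superlinear rate all follow from one local lemma, in which the rate is estimated before the descent test is examined.
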